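# On monotonicity of multiplicative update rules for coupled and tied nonnegative tensor factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract—** Ozerov, Duong and Chevallier showed that a multiplicative update (MU) rule which is monotone with exponent $\eta$ for nonnegative matrix factorization stays monotone for weighted tensor factorization, provided that one divergence is used and one factor is updated at a time. We lift both restrictions and find the exact worst-case price in the exponent. We assume in addition that the ratio of the two parts of each derivative can be arbitrarily small and arbitrarily large. Divergences can then be mixed with exponent $\eta/2$. If the model has degree $D\ge2$ in the updated variables and the multipliers are clipped to an explicit interval, every exponent below $2\eta/(D(\eta+2))$ is monotone for one rule. For several rules the threshold is the smaller of this number and $\eta/(2D)$. None of these thresholds can be raised, and clipping cannot be dropped in general.

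## 1. Introduction

Multiplicative update (MU) rules [1] are a standard tool for nonnegative matrix factorization (NMF) and nonnegative tensor factorization (NTF). Each parameter is multiplied by a power of the ratio between the negative and positive parts of the gradient. A rule is *monotone* if this never increases the criterion. Ozerov, Duong and Chevallier [2, Theorem 1] proved that, for a given separable divergence, decomposition of its derivative and exponent, monotonicity for NMF is equivalent to monotonicity for weighted NTF (WNTF). Their theorem needs no formula for the divergence.

Two common situations lie outside its scope. In *coupled* factorizations [3], several data sets share factors and may be fitted with different divergences [4]. Sums of divergences also arise in multi-objective NMF, where the algorithm of [5] enforces descent by a line search. In *tied* factorizations, such as symmetric matrix or tensor models, a factor occurs several times, so the model is nonlinear in the updated variables. The same happens when several factors are updated simultaneously.

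The available guarantees start from a special form of the divergence. Yang and Oja [6] treat linear and quadratic NMF for divergences built from powers of the model, and Zhao and Tan [7] analyse weighted and regularized NMF for such divergences. Joint majorizations of several factors are known for the $\beta$-divergence [8, 9]. Hood and Schein [10] cover general tensor contractions, one factor at a time, for losses satisfying a decomposability identity. We know of no result that derives monotonicity for mixed divergences or tied factors from NMF monotonicity alone.

Our contribution has three parts. First, we show by duality that every monotone NMF rule has a separable auxiliary function of a specific form. Second, under a range condition satisfied by the usual $\alpha$- and $\beta$-divergence rules, we use this function to transfer monotonicity to mixed divergences and, with clipped multipliers, to models of any degree. Third, we prove that the resulting exponent thresholds are optimal in the worst case over rules. Certain nonseparable criteria and further gradient decompositions, the two extensions proposed in [2], are covered as well.

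Several ingredients are borrowed. Replacing weights by repeated rows is due to [2]. Moving to a point where the auxiliary function regains its initial value is the majorization-equalization idea of Févotte and Idier [11]. Separating the variables of a monomial by the arithmetic-geometric mean inequality is standard, see Lange and Zhou [12]. Our counterexamples use an expansion near a fixed point, in the spirit of the stability analysis in [13].

Section 2 fixes the models and the updates, section 3 contains the results and their proofs, and section 4 concludes.

## 2. NMF rules and coupled, tied WNTF

### 2.1. NMF rules

A *rule* consists of a divergence $d(x|y)$, defined for $x$ in a set of admissible data values and differentiable in $y>0$, together with a decomposition of its derivative in $y$:

$$d'(x|y)=d'_+(x|y)-d'_-(x|y),\qquad d'_\pm\ge0. \tag{1}$$

We always assume that $d'$ takes both signs. This holds as soon as $d(x|\cdot)$ has a strict minimum at $y=x$ for some $x>0$.

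For a data column $\mathbf v\approx\hat{\mathbf v}=\mathbf{Wh}$, the MU with exponent $\eta>0$ is

$$h_k\leftarrow h_k\left(\frac{\sum_f w_{fk}\,d'_-(v_f|\hat v_f)}{\sum_f w_{fk}\,d'_+(v_f|\hat v_f)}\right)^{\eta}\quad\text{for all }k. \tag{2}$$

The rule is *$\eta$-monotone* if (2) does not increase $\sum_f d(v_f|\hat v_f)$, for all sizes, all data, and all $\mathbf W\ge0$, $\mathbf h>0$ for which $\hat{\mathbf v}$ and the sums in (2) are positive. This is NMF monotonicity, since the columns of the updated factor do not interact. Throughout, $\kappa=1/\eta$.

A rule has *full range* if, for every $r>0$, the function $r\,d'_+-d'_-$ takes both signs. The usual rules for the $\beta$-divergence and for the $\alpha$-divergence ($\alpha\neq0$) have full range, because $d'_-/d'_+$ is a positive power of $x/y$.

### 2.2. Coupled and tied WNTF

Let $\mathbf z=(z_k)>0$ list the parameters being updated, and let $i$ run over the entries of all data tensors. A model has *degree at most $D$* if each $\hat v_i$ is a nonzero polynomial

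$$\hat v_i(\mathbf z)=\sum_{|a|\le D}c_{ia}\mathbf z^a,\qquad c_{ia}\ge0,$$

where $a$ is a multi-index, $|a|=\sum_k a_k$ and $\mathbf z^a=\prod_k z_k^{a_k}$. The criterion is

$$C(\mathbf z)=\sum_i b_i\,d_i(v_i|\hat v_i(\mathbf z)),\qquad b_i\ge0. \tag{3}$$

We speak of *one rule* if all entries use the same rule, and of *several rules* if the rule is allowed to depend on $i$. The setting of [2] has one rule and $D=1$. A symmetric tensor model of order $D$ has degree $D$, as does an NTF in which $D$ factors are updated together.

At the current point, put

$$p_i=b_i\hat v_i\,d'_{i,+}(v_i|\hat v_i),\qquad m_i=b_i\hat v_i\,d'_{i,-}(v_i|\hat v_i),\qquad \pi_{ia}=c_{ia}\mathbf z^a/\hat v_i,$$

$$P_k=\sum_{i,a}p_i\pi_{ia}a_k,\qquad M_k=\sum_{i,a}m_i\pi_{ia}a_k. \tag{4}$$

Then $\sum_a\pi_{ia}=1$ and $z_k\,\partial C/\partial z_k=P_k-M_k$. We assume $P_k,M_k>0$. Any parameter for which this fails is held fixed and absorbed into the coefficients.

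The MU with exponent $\theta$ multiplies $z_k$ by $(M_k/P_k)^\theta$. More generally, a *$\theta$-step* is any simultaneous update

$$z_k\leftarrow s_kz_k,\qquad s_k\ \text{between } 1\text{ and }(M_k/P_k)^\theta\text{, endpoints included}. \tag{5}$$

This covers smaller entry-dependent exponents, partial updates and clipped multipliers. It also covers every gradient decomposition obtained by adding a common nonnegative quantity to $P_k$ and $M_k$, whether or not it comes from (1). We write $\Delta C$ for the resulting change in (3).

## 3. Monotonicity of MU rules for coupled and tied WNTF

Fix a rule and $\eta>0$. Let $S$ be the set of $s>0$ for which $s^\kappa d'_+-d'_-$ takes both signs. Thus $1\in S$, and $S=(0,\infty)$ under full range. A *certificate* is a function $\lambda:S\to\mathbb R$ such that

$$d(x|y\,\mathbb EU)-d(x|y)\le y\,\mathbb E\Big[\lambda(U)\big(U^\kappa d'_+(x|y)-d'_-(x|y)\big)\Big] \tag{6}$$

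for all $x,y$ and every random variable $U$ taking finitely many values in $S$. No regularity of $\lambda$ is required.

**Lemma 1.** *A certificate satisfies $\lambda(1)=0$, and $\lambda(s)$ has the sign of $s-1$. At every $(x,y)$,*

$$(s-1)(d'_+-d'_-)\le\lambda(s)(s^\kappa d'_+-d'_-),\qquad s\in S. \tag{7}$$

*If the rule has full range, then*

$$(s-1)s^{-\kappa}\le\lambda(s)\le s-1,\qquad s>0. \tag{8}$$

*Proof:* Taking $U=1$ gives $\lambda(1)d'\ge0$ everywhere, so $\lambda(1)=0$. Next let $U=s$ with probability $\varepsilon$ and $U=1$ otherwise. Dividing (6) by $\varepsilon$ and letting $\varepsilon\to0$ gives (7).

For $s>1$, evaluate (7) at a point where $d'>0$. Both the left side and $s^\kappa d'_+-d'_-$ are positive there, so $\lambda(s)>0$. For $s<1$, a point where $d'<0$ gives $\lambda(s)<0$.

Under full range, divide (7) by $d'_+$ along points where $d'_-/d'_+\to0$. This gives $s-1\le\lambda(s)s^\kappa$. Dividing by $d'_-$ along points where $d'_+/d'_-\to0$ gives $\lambda(s)\le s-1$. □

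**Proposition 1** (NMF monotonicity ⇒ certificate)**.** *Every $\eta$-monotone rule has a certificate.*

*Proof:* As in [2], the weighted version of (2) is monotone. Positive integer weights amount to repeating rows, and rational weights follow by scaling. Real weights follow because the update and the criterion are continuous in the weights.

Let $E$ be the vector space of finitely supported real functions on $S$. To a triple $T=(x,y,U)$ as in (6), associate $e_T\in E$ and $g_T\in\mathbb R$ by

$$e_T(s)=y\,\mathbb P(U=s)\big(s^\kappa d'_+(x|y)-d'_-(x|y)\big),\qquad g_T=d(x|y\,\mathbb EU)-d(x|y).$$

By the definition of $S$, triples with $U\equiv s$ produce both positive and negative multiples of the indicator of $s$. Hence every element of $E$ is a finite nonnegative combination of the $e_T$.

We claim that, for finitely many triples $T_f=(x_f,y_f,U_f)$ and weights $b_f>0$,

$$\sum_f b_fe_{T_f}=0\quad\Longrightarrow\quad\sum_f b_fg_{T_f}\le0. \tag{9}$$

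Build a weighted NMF problem with one row for each $f$ and one component for each value $s$ taken by some $U_f$. Set

$$v_f=x_f,\qquad h_s=1,\qquad w_{fs}=y_f\,\mathbb P(U_f=s).$$

Then $\hat v_f=y_f$, and the hypothesis of (9) reads $s^\kappa P_s=M_s$. If every $P_s$ is positive, the MU replaces $h_s$ by $s$, and hence $\hat v_f$ by $y_f\mathbb EU_f$. Monotonicity then gives (9).

If some $P_s$ vanishes, append two triples with $U\equiv s$ whose vectors are nonzero and of opposite signs, weighted so that they cancel. The one with positive sign has $d'_+>0$, so $P_s$ becomes positive. Scaling the appended weights down to zero proves (9) in general.

Now define

$$\sigma(e)=\inf\Big\{-\sum_f b_fg_{T_f}\ :\ \sum_f b_fe_{T_f}=e,\ b_f\ge0\Big\},$$

the infimum being over finite families. We have $\sigma<\infty$, and $\sigma(0)=0$ by (9). Joining any representation of $e$ to a fixed representation of $-e$ and applying (9) shows that $\sigma(e)>-\infty$. Moreover, $\sigma$ is subadditive and positively homogeneous.

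The Hahn–Banach theorem gives a linear functional $\Lambda\le\sigma$ on $E$. Let $\lambda(s)$ be the value of $-\Lambda$ at the indicator of $s$. From $\Lambda(e_T)\le\sigma(e_T)\le-g_T$ we obtain $g_T\le\sum_s\lambda(s)e_T(s)$, which is (6). □

We now apply certificates to (3). Choose one certificate for each rule, let $\lambda_i$ be that of entry $i$, and set

$$Q_i(u)=\lambda_i(u)(p_iu^\kappa-m_i).$$

An update with multipliers $\mathbf s$ changes $\hat v_i$ into $\hat v_i\sum_a\pi_{ia}\mathbf s^a$. Whenever the $\mathbf s^a$ lie in the domains of the certificates, (6) therefore yields

$$\Delta C\le\sum_{i,a}\pi_{ia}\,Q_i(\mathbf s^a). \tag{10}$$

**Proposition 2** (NMF monotonicity ⇒ coupled WNTF monotonicity)**.** *Let $D=1$.*

*(i) For one rule with a certificate, every $\eta$-step has $\Delta C\le0$. In particular, a rule is $\eta$-monotone if and only if it has a certificate.*

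*(ii) For several $\eta$-monotone rules of full range, every $(\eta/2)$-step has $\Delta C\le0$.*

*Proof:* (i) By continuity of $C$, we may assume that each $s_k$ equals $1$ or lies strictly between $1$ and $(M_k/P_k)^\eta$. Then $s_k\in S$. Indeed, if $s_k>1$, the function $s_k^\kappa d'_+-d'_-$ is positive wherever $d'>0$, and it is negative somewhere because $s_k^\kappa P_k<M_k$. The case $s_k<1$ is symmetric. Now (10) becomes

$$\Delta C\le\sum_k\lambda(s_k)(P_ks_k^\kappa-M_k). \tag{11}$$

Each term is nonpositive by Lemma 1 and (5). The equivalence follows from this and Proposition 1.

(ii) By (8),

$$Q_i(u)\le(u-1)(p_iu^\kappa-m_iu^{-\kappa}). \tag{12}$$

Hence $\Delta C\le\sum_k(s_k-1)s_k^{-\kappa}(P_ks_k^{2\kappa}-M_k)\le0$. □

The right side of (11) is separable and vanishes at the current point, and its factors $P_ks_k^\kappa-M_k$ vanish at the MU point. In this sense every monotone rule is a majorization-equalization scheme [11].

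To treat all degrees, define the threshold $\theta^*$ as follows.

| $\theta^*$ | $D=1$ | $D\ge2$ |
|---|---|---|
| one rule | $\eta$ | $\dfrac1D\cdot\dfrac{2\eta}{\eta+2}$ |
| several rules | $\dfrac\eta2$ | $\dfrac1D\min\Big\{\dfrac\eta2,\dfrac{2\eta}{\eta+2}\Big\}$ |

**Proposition 3** (NMF monotonicity ⇒ tied WNTF monotonicity)**.** *Let $D\ge2$, and let all rules be $\eta$-monotone and of full range.*

*(i) If $0<\theta<\theta^*$, then $\Delta C\le0$ for every $\theta$-step with*

$$|\log s_k|\le\theta\,(1-\theta/\theta^*)\quad\text{for all }k. \tag{13}$$

*(ii) If $\eta\le2$ and $\theta=\eta/(2D)$, then $\Delta C\le0$ for every $\theta$-step with*

$$(1-\eta)^2s_k^D\le1\le(1+\eta)^2s_k^D\quad\text{for all }k. \tag{14}$$

*Proof:* Put $\tau_k=D\log s_k$. Then $\log\mathbf s^a=\sum_k(a_k/D)\tau_k$ is a convex combination of the $\tau_k$ and $0$. Define

$$A(\tau)=e^{\kappa\tau}(e^\tau-1),\qquad B(\tau)=e^{-\kappa\tau}(e^\tau-1).$$

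Suppose that, on an interval containing $0$ and all $\tau_k$, the function $A$ is convex and $\tilde B\le B$ is concave with $\tilde B(0)=0$. Then (10), (12), Jensen's inequality and (4) give

$$\Delta C\le\frac1D\sum_k\big[P_kA(\tau_k)-M_k\tilde B(\tau_k)\big]. \tag{15}$$

*Part (ii).* Differentiation shows that $A''(\tau)\ge0$ if and only if $(1+\eta)^2e^\tau\ge1$, and that $B''(\tau)\le0$ if and only if $(1-\eta)^2e^\tau\le1$. Both conditions hold at $0$ because $\eta\le2$. So (15) applies with $\tilde B=B$. Its $k$-th term is $B(\tau_k)(P_ks_k^{1/\theta}-M_k)$, which is nonpositive.

*Part (i).* Set $\omega=1/(D\theta)$, $\omega^*=1/(D\theta^*)$ and $\delta=\omega-\omega^*>0$. Condition (13) says $|\tau_k|\le\delta/\omega^2$, and (5) gives

$$M_k\ge P_ke^{\omega\tau_k}\ \text{ if }\tau_k>0,\qquad M_k\le P_ke^{\omega\tau_k}\ \text{ if }\tau_k<0. \tag{16}$$

*Several rules.* Here $\omega^*=\kappa+\frac12+\nu$ with $\nu=\max\{\kappa-\frac12,0\}$. We work on the interval $|\tau|\le\delta/\omega^2$. The function $A$ is convex there, since

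$$\frac\delta{\omega^2}<\frac1\omega<\frac{2\eta}{1+\eta}\le2\log(1+\eta).$$

Take

$$\tilde B(\tau)=\begin{cases}2e^{-\nu\tau}\sinh(\tau/2),&\tau\le0,\\ \tau e^{-\nu\tau},&\tau\ge0.\end{cases}$$

As $B(\tau)=2e^{(1/2-\kappa)\tau}\sinh(\tau/2)$ and $\frac12-\kappa\ge-\nu$, we have $\tilde B\le B$. The function $\tilde B$ is continuously differentiable, and its second derivatives on the two pieces are

$$e^{-(1/2+\nu)\tau}\big[(\tfrac12-\nu)^2e^\tau-(\tfrac12+\nu)^2\big]\quad\text{and}\quad\nu(\nu\tau-2)e^{-\nu\tau}.$$

Both are nonpositive, the second because $\nu\tau\le\nu/\omega<1$. Hence (15) holds.

For $\tau<0$ we have $\tilde B<0$ and $A/\tilde B=e^{\omega^*\tau}\ge e^{\omega\tau}$. For $\tau>0$ we have $\tilde B>0$ and, since $\tau\le\delta/\omega^2\le4\delta$,

$$\frac{A(\tau)}{\tilde B(\tau)}=e^{\omega^*\tau}\,\frac{\sinh(\tau/2)}{\tau/2}\le e^{\omega^*\tau+\tau^2/24}\le e^{\omega\tau}.$$

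By (16), every term of (15) is nonpositive.

*One rule.* Here $\omega^*=\kappa+\frac12$, and all entries share one certificate $\lambda$. From $\kappa+\delta=\omega-\frac12\le\omega^2/2$ we get $\kappa\le\omega^2/2$ and $|\tau_k|\le\frac12$.

Let $\psi_k=e^{\tau_k}$ if $\tau_k\ge0$, and $\psi_k=1+\tau_k$ otherwise. Convexity of the exponential gives

$$\sum_k\frac{a_k}D\tau_k\le\mathbf s^a-1\le\sum_k\frac{a_k}D(e^{\tau_k}-1). \tag{17}$$

So $\mathbf s^a-1$ lies between the sum of the negative terms and the sum of the positive terms of $\sum_k(a_k/D)(\psi_k-1)$. It can therefore be written as $\sum_k\rho_{ak}(\psi_k-1)$ with $0\le\rho_{ak}\le a_k/D$.

For entry $i$, apply (6) to the distribution that puts mass $\sum_a\pi_{ia}\rho_{ak}$ at $\psi_k$ for each $k$, and the remaining mass at $1$. Its mean is $\sum_a\pi_{ia}\mathbf s^a$. With $R_i(u)=Q_i(u)-(p_i-m_i)(u-1)$, we obtain

$$\Delta C\le\sum_{i,a}\pi_{ia}\Big[(p_i-m_i)(\mathbf s^a-1)+\sum_k\rho_{ak}R_i(\psi_k)\Big].$$

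By (7), $R_i\ge0$, so $\rho_{ak}$ may be increased to $a_k/D$. Use the upper bound of (17) in the term with $p_i$ and the lower bound in the term with $m_i$. This gives $\Delta C\le D^{-1}\sum_kJ_k$, where

$$J_k=P_k(e^{\tau_k}-1)-M_k\tau_k-(P_k-M_k)(\psi_k-1)+\lambda(\psi_k)(P_k\psi_k^\kappa-M_k).$$

We drop the index $k$ and show that $J\le0$. This is clear if $\tau=0$.

If $\tau=t>0$, then $J=M(e^t-1-t)+\lambda(e^t)(Pe^{\kappa t}-M)$, and the last factor is negative by (16). We use (16), the lower bound in (8), and $t/(e^t-1)\ge1-t/2$:

$$\frac{J}{M(e^t-1)}\le1-\frac t{e^t-1}+e^{-\omega t}-e^{-\kappa t}\le\frac t2-\omega t+\frac{\omega^2t^2}2+\kappa t=t\Big(\frac{\omega^2t}2-\delta\Big)\le0.$$

If $\tau=-t<0$, then $J=P(e^{-t}-1+t)+\lambda(1-t)\big(P(1-t)^\kappa-M\big)$. Since $t\le\frac12$, we have $(1-t)^\kappa\ge1+\kappa\log(1-t)\ge1-\kappa t-\kappa t^2$. By (16),

$$(1-t)^\kappa-\frac MP\ge(1-t)^\kappa-e^{-\omega t}\ge(\omega-\kappa)t-\omega^2t^2\ge\frac t2.$$

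Finally $\lambda(1-t)\le-t$ by (8), so $J\le Pt^2/2-Pt^2/2=0$. □

To prove optimality, we construct rules whose certificates are the two extremes of (8).

**Lemma 2.** *Let $0<\mu<2\kappa$ and $\ell(\xi)=\frac\mu2\big(\xi+\varepsilon\sin(\xi/\varepsilon)\big)$. For $x,y>0$ and $\xi=\log(y/x)$, define two rules by*

$$\text{(I)}\quad d'_+=e^{\ell(\xi)},\ \ d'_-=1;\qquad\qquad\text{(II)}\quad d'_+=1,\ \ d'_-=e^{-\ell(\xi)},$$

*with $d(x|y)=\int_x^y(d'_+-d'_-)(x|u)\,du$. Both have full range. Both divergences are smooth, strictly convex in $y$, and positive for $y\ne x$. For small enough $\varepsilon>0$, both rules are $\eta$-monotone.*

*Proof:* The function $\ell$ is an odd, strictly increasing bijection of $\mathbb R$ with $0\le\ell'\le\mu$. This gives every assertion except the last.

We show that $\lambda(s)=s-1$ is a certificate for (I), and $\lambda(s)=(s-1)s^{-\kappa}$ for (II). By convexity it suffices to check (6) for constant $U=s$. Subtract $y\,d'(x|y)(s-1)$ from both sides, and divide by $y\,d'_+$ in case (I) and by $y\,d'_-$ in case (II). The inequality becomes

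$$\int_1^s\chi(\phi(w))\,dw\le(s-1)\,\chi(\kappa\log s),\qquad\phi(w)=\ell(\xi+\log w)-\ell(\xi), \tag{18}$$

where $\chi(u)=e^u-1$ for (I) and $\chi(u)=1-e^{-u}$ for (II). In both cases $\chi$ is increasing, $\chi(0)=0$ and $\chi'(0)=1$.

The number $\phi(w)$ lies between $0$ and $\mu\log w$. So the left side of (18) is at most

$$\int_1^s\chi(\mu\log w)\,dw=\frac\mu2(s-1)^2+O(|s-1|^3),$$

while the right side is $\kappa(s-1)^2+O(|s-1|^3)$. Thus (18) holds for $|\log s|\le\gamma$, with some $\gamma>0$ independent of $\xi$ and $\varepsilon$.

Choose $\varepsilon$ with $\mu\varepsilon\le(\kappa-\mu/2)\gamma$. For $|\log s|\ge\gamma$ we then have $|\phi(s)|\le\frac\mu2|\log s|+\mu\varepsilon\le\kappa|\log s|$. Since $\chi\circ\phi$ is increasing, the left side of (18) is at most $(s-1)\chi(\phi(s))\le(s-1)\chi(\kappa\log s)$. Proposition 2(i) completes the proof. □

**Proposition 4** (optimality)**.**

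*(i) In each of the four cases of the table, let $\theta>\theta^*$. There are instances of that case, with $\eta$-monotone rules of full range, on which the MU with exponent $\theta$ increases $C$ while all multipliers are arbitrarily close to $1$.*

*(ii) Let $\eta\le1$. There is an $\eta$-monotone rule of full range for which, whatever $\theta>0$, the unclipped MU with exponent $\theta$ increases some criterion of degree $2$.*

*Proof:* (i) Take $\mu$ and $\varepsilon$ as in Lemma 2. Let $L$ be a positive integer multiple of $2\pi\varepsilon$, and put $q=e^{-\mu L/2}$. Then $e^{\ell(\pm L)}=q^{\mp1}$ and $\ell'(\pm L)=\mu$. We use three weighted terms, written as functions of $\tau=\log\hat v$. Their values of $p$, $m$ and $G''$ at $\tau=0$ are as follows.

| term | $p$ | $m$ | $G''(0)$ |
|---|---|---|---|
| $G_1(\tau)=q\,d^{\rm I}(e^{-L}\mid e^\tau)$ | $1$ | $q$ | $1-q+\mu$ |
| $G_2(\tau)=d^{\rm I}(e^{L}\mid e^\tau)$ | $q$ | $1$ | $q-1+\mu q$ |
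| $G_3(\tau)=q\,d^{\rm II}(e^{L}\mid e^\tau)$ | $q$ | $1$ | $q-1+\mu$ |

For small $\zeta>0$, consider the criteria

$$C_1=G_1(\log z)+(1+\zeta)\,G_2(\log z),$$

$$C_2=G_1(\log z^D)+(1+\zeta)\,G_3(\log z^D),$$

$$C_3=\sum_{k=1}^D(1+\zeta u_k)\,G_1(\log z_k^D)+D\,G_2\big(\log(z_1\cdots z_D)\big).$$

In $C_3$ we take $D\ge2$ and $\mathbf u=(1,-1,0,\dots,0)$. The criteria $C_1$ and $C_3$ use rule (I) only, and $C_3$ is a weighted symmetric rank-one tensor approximation. Put $D=1$ for $C_1$.

Start with all parameters equal to $1$. At $\zeta=0$, each criterion has $P_k=M_k=D(1+q)$. For $\zeta>0$, the difference $M_k-P_k$ equals $D(1-q)\zeta$ for $C_1$ and $C_2$, and $-D(1-q)\zeta u_k$ for $C_3$. Hence the vector $\mathbf t$ with entries $t_k=\log s_k=\theta\log(M_k/P_k)$ has norm of exact order $\zeta$, and

$$P_k-M_k=-D(1+q)\,t_k/\theta+O(\zeta^2).$$

For $C_3$ we also have $\sum_kt_k=O(\zeta^2)$. Taylor's formula in the variables $\log z_k$ gives

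$$\Delta C=\Big(\frac\Gamma2-\frac{D(1+q)}\theta\Big)\|\mathbf t\|^2+O(\zeta^3),$$

where $\Gamma$ equals $\mu(1+q)$, $2D^2\mu$ and $D^2(1-q+\mu)$ for $C_1$, $C_2$ and $C_3$, respectively.

So $\Delta C>0$ for all small $\zeta$ as soon as $\theta>2D(1+q)/\Gamma$. Taking $\mu$ close to $2/\eta$ and then $L$ large brings these three bounds arbitrarily close to

$$\eta,\qquad\frac\eta{2D},\qquad\frac{2\eta}{D(\eta+2)}.$$

Since one rule is a special case of several, this covers the whole table.

(ii) Take $d(x|y)=(x-y)^2/2$ with

$$d'_+=\max\{y/2,\,y-x\},\qquad d'_-=\max\{x-y/2,\,0\}.$$

This rule has full range. For $\kappa=1$ and $\lambda(s)=s-1$, convexity reduces (6) to $y^2(s-1)^2/2\le y\,d'_+\cdot(s-1)^2$, which is true. By Proposition 2(i), the rule is $\eta$-monotone for every $\eta\le1$.

Fit the data $(\frac12+\zeta,\,1)$ by the model $(z_1z_2,\,z_2)$ with unit weights, starting from $z_1=z_2=1$. The multipliers are $s_1=(2\zeta)^\theta$ and $s_2=(\frac12+\zeta)^\theta$. As $\zeta\downarrow0$, the old criterion tends to $\frac18$ and the new one tends to $\frac18+\frac12(1-2^{-\theta})^2$. □

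Propositions 1 to 4 together prove our main result.

**Theorem 1** (NMF monotonicity ⇒ coupled and tied WNTF monotonicity, with optimal thresholds)**.** *Let $\eta>0$, consider criteria (3) of degree at most $D$, and let $\theta^*$ be the threshold tabulated before Proposition 3.*

*(a) A rule is $\eta$-monotone for NMF if and only if no $\eta$-step increases any criterion of degree one built from that rule.*

*(b) Suppose that all rules are $\eta$-monotone and of full range. If $D=1$, no $\theta$-step with $0<\theta\le\theta^*$ increases $C$. If $D\ge2$, no $\theta$-step with $0<\theta<\theta^*$ that satisfies (13) increases $C$. If $D\ge2$ and $\eta\le2$, the same holds for $\theta=\eta/(2D)$ under (14).*

*(c) Over this class of rules, no exponent above $\theta^*$ is always monotone, however tightly the multipliers are clipped around $1$. For $D\ge2$ and $\eta\le1$, no positive exponent is always monotone without clipping.*

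Theorem 1 of [2] is part (a), restricted to tensor contractions and to the endpoint $s_k=(M_k/P_k)^\eta$.

As an application, the $\beta$-divergence rule $d'_+=y^{\beta-1}$, $d'_-=xy^{\beta-2}$ is $1$-monotone for $0\le\beta\le2$ [11]. Hence any weighted mixture of these divergences is non-increasing under

$$z_k\leftarrow z_k\,\max\big\{(M_k/P_k)^{1/(2D)},\ 4^{-1/D}\big\},$$

and for $D=1$ the lower bound is unnecessary. For comparison, when the Euclidean and Itakura–Saito divergences are mixed and $D=1$, the majorization of [6, 7] uses the powers $2$ and $-1$ and gives the exponent $1/3$, against $1/2$ here.

**Corollary 1** (nonseparable criteria)**.** *Let all rules be $\eta$-monotone and of full range, and let*

$$\tilde C(\mathbf z)=\Phi\big((d_i(v_i|\hat v_i))_i,\ (\hat v_i)_i\big).$$

*Assume that $\Phi$ is concave and differentiable on an open convex set containing the values of its arguments, and nondecreasing in the first group of variables. At the current point, let $b_i$ be its partial derivatives in the first group, and write those in the second group as $n_i^+-n_i^-$ with $n_i^\pm\ge0$. Add $\hat v_in_i^+$ to $p_i$ and $\hat v_in_i^-$ to $m_i$ in (4). Then Theorem 1(b) holds for $\tilde C$.*

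*Proof:* By concavity, the change in $\tilde C$ is at most the change in

$$\sum_i\big[b_i\,d_i(v_i|\hat v_i)+(n_i^+-n_i^-)\hat v_i\big].$$

By (8), $(n_i^+-n_i^-)(s-1)\le\lambda_i(s)(s^\kappa n_i^+-n_i^-)$. So the $i$-th summand, with the enlarged decomposition, satisfies (6) and (7) with the same $\lambda_i$, which is defined on $(0,\infty)$ and obeys (8). The estimates in Propositions 2 and 3 use nothing else. □

This includes smoothed $\ell_{2,1}$ losses. It also includes differentiable concave penalties on the parameters, by adding entries $\hat v_i=z_k$.

## 4. Conclusion

Monotonicity of an MU rule for NMF forces the existence of a scalar certificate. For rules of full range, the certificate lies between two explicit functions. This carries monotonicity over to mixed divergences, to concave nonseparable criteria and, with clipping, to tied or simultaneously updated factors. The thresholds are exact in the worst case over rules, although a particular divergence may allow a larger exponent or need no clipping. For $D\ge2$ we have not determined the widest clipping interval, nor what happens at $\theta=\theta^*$ outside the case covered by (14).
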